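# Low-rank matrix completion without incoherence by optimization over the metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that random entries which determine a low-rank matrix nearly suffice to compute it. Let $A$ be any $n\times n$ integer matrix, and suppose that sampling at rate $p_*$ makes $A$ the unique completion of lowest rank with probability $1/2$. Then sampling at rate $Cp_*\log^3n$ allows exact recovery in polynomial time, where $C$ is an absolute constant. Nothing is assumed about coherence or conditioning, and the rank need not be known. The algorithm minimizes a smoothed rank jointly over the matrix and over a diagonally weighted metric on the space of matrices. We also prove a uniform and stable version: one random set of $O(nk\log^2 2k)$ entries recovers every matrix of rank $k$ on 99% of its rows and columns, up to a constant multiple of the noise level.

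## 1 Introduction

Let $A\in\mathbb R^{n\times n}$, $n\ge2$, be a nonzero matrix of rank $k$, each of whose entries is revealed independently with probability $p$. We call the set $\Omega$ of revealed positions a *sample of rate $p$*, and write $\mathrm P_\Omega$ for the map that sets all other entries to zero. The completion problem is

$$
\begin{array}{ll}\text{minimize}&\operatorname{rank}(X),\\ \text{subject to}&\mathrm P_\Omega(X)=\mathrm P_\Omega(A).\end{array}\tag{1}
$$

Let $p_*(A)$ be the least rate at which $A$ is the only solution of (1) with probability at least $1/2$. This is the information-theoretic threshold of the individual matrix $A$. For adversarial $\Omega$ the problem is NP-hard, and there is evidence that even strong relaxations of it are hard [12].

Vandereycken [22] approaches (1) by least squares on the manifold of rank-$k$ matrices, with the metric inherited from the Frobenius inner product. His analysis shows that the data are eventually fitted on the tangent space. For the passage to the whole matrix he refers to the theory of incoherent matrices. He also names the fixed rank as a drawback, and reports poor local minima when the singular values decay quickly.

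The theory of incoherent matrices, begun in [3, 4], is now well developed. Say that $A$ has coherence $\mu$ if the rows of its two matrices of singular vectors have squared norm at most $\mu k/n$. Nuclear norm minimization then succeeds at rate $C\mu k\log n/n$ [13, 26], and there are guarantees for nonconvex methods too [2, 25].

Coherence, however, does not measure the difficulty of (1). Replacing $A$ by $D_1AD_2$, with invertible diagonal $D_1,D_2$, leaves $p_*(A)$ unchanged, yet it can raise $\mu$ to nearly $n/k$. The bounds above then ask for every entry. The natural question is whether $p_*(A)$ itself governs efficient recovery.

We show that it does, up to logarithms. A single polynomial-time algorithm recovers **every** integer matrix exactly, with probability at least $1-1/n$, as soon as

$$
p\ \ge\ C\,p_*(A)\log^3n.\tag{2}
$$

This is Theorem 4.7.

### 1.1 The proposed method: optimization over the metric

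The Frobenius metric does not share the diagonal symmetry of (1), so we make the metric an unknown. For a vector $g$ of nonnegative integers, put $D_g=\operatorname{diag}(2^{-g_i})$. We measure a matrix $\xi$ by $\|D_g\xi D_h\|_F$.

The method will be applied to $n\times m$ data with $m\le n$. Its parameters are a noise tolerance $\varepsilon\ge0$, a scale $\tau>0$, and prices $\alpha\ge\beta>0$. It also accepts a matrix $Q\in\mathbb R^{m\times w}$ with orthonormal columns, which represents a known part of the row space; $w=0$ is allowed. Let $\Pi_h$ be the orthogonal projector onto the range of $D_hQ$, and define

$$
\psi(M)=\sum_a\log\bigl(1+\sigma_a(M)\bigr),\qquad M(Y,g,h)=\tau^{-1}D_gYD_h(\mathrm{Id}-\Pi_h).
$$

Our optimization problem is

$$
\begin{array}{ll}\text{minimize}&\Psi(Y,g,h):=\psi(M(Y,g,h))+\alpha\|g\|_1+\beta\|h\|_1,\\
\text{subject to}&Y\in\mathcal C:=\{Y:\ |Y_{ij}-A_{ij}|\le\varepsilon\text{ on }\Omega\},\quad g\in\mathbb N_0^n,\quad h\in\mathbb N_0^m.\end{array}\tag{3}
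$$

**Algorithm 1: descent over the matrix and the metric.** Start from $Y=\mathrm P_\Omega(A)$, $g=0$, $h=0$. Repeat the following steps while one of them gives sufficient decrease, as specified in Section 3.

1. *Metric step.* Change one entry of $g$ or $h$ by $\pm1$.
2. *Matrix step.* Replace $Y$ by a minimizer over $Y'\in\mathcal C$ of the convex function
$$
\psi(M(Y',g,h))+\tfrac12\|\tau^{-1}D_g(Y'-Y)D_h\|_F^2.\tag{4}
$$

Problem (3) is not convex, but every point at which the algorithm stops is accurate on most rows and columns. Three ingredients lead to (2).

1. If no metric step helps, the leverage scores of $M$ are small.
2. If no matrix step helps either, a restricted isometry inequality forces $M$ to have small effective rank. This is the main argument.
3. The number of rows and columns lost depends only on the part of the rank that $Q$ does not explain. Feeding each output back as the next $Q$ reduces the loss geometrically, until none remains.

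### 1.2 Relation to existing methods

The closest work is by Kelner, Li, Liu, Sidford and Tian [14]. They introduced completion on 99% of the rows and columns with no assumption besides the rank, followed by a repair stage. They use $nk^{1+o(1)}$ samples, up to logarithmic factors that involve the dimension and the relative accuracy. For full recovery they assume regular or incoherent singular subspaces. Our partial result, Theorem 4.3, has an oversampling factor independent of dimension and accuracy, and holds for all matrices simultaneously. Our full result needs only identifiability. Their algorithm is much faster than ours.

Uniqueness of completions of generic matrices is studied in [10, 15], without a polynomial-time recovery guarantee at the uniqueness threshold. The necessary spanning condition of Section 4.2 appears as isomerism in [18]. Coherent matrices can be completed when the sampling distribution is adapted to their leverage scores [5]. Diagonal weights for uniform sampling are considered in [5, 24].

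Several of our tools have precedents. Logarithmic rank surrogates go back to [7]. Flattening leverage scores by row scaling is the subject of [8] and, for few modified rows, of [6]. Restricted isometry for incoherent matrices appears in [19]. Proposition 2.4 is a localized relative of the max-norm bounds in [9, 20], and its proof follows the PAC-Bayesian approach to margins [16].

### 1.3 Outline of the paper

Section 2 collects the geometric facts, and Section 3 makes Algorithm 1 precise. Section 4 proves reconstruction, first on a submatrix and then everywhere. Section 5 gives examples, and Section 6 concludes. The main probabilistic estimate is proved in Appendix A.

## 2 Weighted geometry for low-rank matrices

We write $\|\cdot\|_*$ for the nuclear norm, $P_I$ for the coordinate projector of an index set $I$, and $L_i$ for the $i$th row of a matrix $L$. All projectors are orthogonal. The letters $C,c,C_0,C_1$ denote positive absolute constants, and we fix

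$$
\zeta=10^{-4},\qquad K=10^6.
$$

### 2.1 Effective rank and leverage scores

Let $M=U\Sigma V^T$ be a compact SVD, and put $\Lambda=\Sigma(\mathrm{Id}+\Sigma)^{-1}$. The *effective rank* and the row and column *leverage scores* of $M$ are

$$
\rho=\operatorname{tr}\Lambda,\qquad \ell_i=(U\Lambda U^T)_{ii},\qquad \ell_j'=(V\Lambda V^T)_{jj}.
$$

Both families of scores sum to $\rho$. We split $M=M_1+M_2$, where $M_1=U_1\Sigma_1V_1^T$ contains the singular values above $1$ and $M_2=U_2\Sigma_2V_2^T$ the others. Then

$$
\operatorname{rank}M_1\le2\rho,\qquad\|M_2\|_F^2\le\|M_2\|_*\le2\rho.\tag{5}
$$

**Lemma 2.1.**

(a) *We have $\psi(MP)\le\psi(M)$ for every projector $P$, and $|\psi(M)-\psi(N)|\le\|M-N\|_*$. The function $\psi+\frac12\|\cdot\|_F^2$ is convex.*

(b) *If $M'$ is obtained by multiplying row $i$ of $M$ by $c>0$, then $\psi(M')\le\psi(M)+\frac12(c^2-1)\ell_i$. The same holds for column $j$, with $\ell_j'$.*

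*Proof.* A projector does not increase singular values. The Lipschitz bound follows from Mirsky's inequality $\sum_a|\sigma_a(M)-\sigma_a(N)|\le\|M-N\|_*$; see [1]. The function $s\mapsto\log(1+|s|)+s^2/2$ is even and convex, so its sum over the singular values is convex [17].

For (b), we first show that

$$
2\psi(LR^T)\le\log\det(\mathrm{Id}+L^TL)+\log\det(\mathrm{Id}+R^TR).\tag{6}
$$

If $LR^T=\tilde U\tilde\Sigma\tilde V^T$ is a compact SVD, then $\mathrm{Id}+\tilde\Sigma=[\mathrm{Id},\tilde U^TL]\,[\mathrm{Id},\tilde V^TR]^T$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$
\det(\mathrm{Id}+\tilde\Sigma)^2\le\det(\mathrm{Id}+L^T\tilde U\tilde U^TL)\det(\mathrm{Id}+R^T\tilde V\tilde V^TR),
$$

which implies (6). Equality holds in (6) for $L=U\Sigma^{1/2}$ and $R=V\Sigma^{1/2}$. Multiplying $L_i$ by $c$ changes the right side by $\log(1+(c^2-1)\ell_i)\le(c^2-1)\ell_i$. ∎

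### 2.2 Removing a small block

The next lemma supplies our descent direction. It needs no bound on the large singular values, which is why conditioning plays no role later.

**Lemma 2.2.** *Let $P,P'$ be projectors such that each of*

$$
\|(\mathrm{Id}-P)U\Lambda^{1/2}\|_F^2,\qquad\|(\mathrm{Id}-P')V\Lambda^{1/2}\|_F^2,\qquad\|PMP'\|_F^2
$$

*is at most $\zeta\rho$. Then $\psi(M-PMP')\le\psi(M)-\frac34\rho$.*

*Proof.* The ratio $\sigma/(1+\sigma)$ is at least $\frac12\min(1,\sigma)$. Hence

$$
\|(\mathrm{Id}-P)U_1\|_F^2\le2\zeta\rho,\qquad\|(\mathrm{Id}-P)U_2\Sigma_2^{1/2}\|_F^2\le2\zeta\rho,\tag{7}
$$

and likewise for $P'$ and $V$. Write $M_2-PM_2P'=(\mathrm{Id}-P)M_2+PM_2(\mathrm{Id}-P')$ and use $\|LR^T\|_*\le\|L\|_F\|R\|_F$. By (5) and (7),

$$
\|M_2-PM_2P'\|_*\le4\sqrt\zeta\,\rho.\tag{8}
$$

Let $r=\operatorname{rank}M_1$ and $N=PM_1P'$, and let $P_1$ project onto the range of $PU_1$. Since $P_1U_1=PU_1$,

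$$
\|P_1U_2\|_F^2\le\operatorname{tr}P_1-\|P_1U_1\|_F^2\le r-\|PU_1\|_F^2\le2\zeta\rho.
$$

From $N=P_1N=P_1PMP'-P_1M_2P'$ we obtain

$$
\|N\|_*\le\sqrt r\,\|PMP'\|_F+\|P_1U_2\|_F\|M_2\|_F\le4\sqrt\zeta\,\rho.\tag{9}
$$

By (7), each of $PU_1$ and $P'V_1$ has at most $4\zeta\rho$ singular values below $1/\sqrt2$. Since $\Sigma_1\succeq\mathrm{Id}$, the product $N=(PU_1)\Sigma_1(P'V_1)^T$ has at least $r-8\zeta\rho$ singular values that are at least $1/2$. Thus (9) gives $r\le16\sqrt\zeta\,\rho$.

Finally, $M-PMP'=M_1-N+(M_2-PM_2P')$, and $\psi(M)-\psi(M_1)=\psi(M_2)\ge\rho-r$. Lemma 2.1(a), (8) and (9) yield

$$
\psi(M-PMP')\le\psi(M_1)+8\sqrt\zeta\,\rho\le\psi(M)-(1-24\sqrt\zeta)\rho.\qquad∎
$$

### 2.3 Restricted isometry

The weights chosen by the algorithm depend on the sample. We therefore need an inequality that holds for all suitably factored matrices at once.

**Definition 2.3.** Let $\lambda,T_0\ge1$ and $z_1,\dots,z_m\in\mathbb R^w$. The set $\Omega$ has property $\mathrm{RI}(\lambda,T_0)$ *relative to $(z_j)$* if the following holds. For every $d\ge w$ and all $x_i,y_j\in\mathbb R^d$ of squared norm at most $2$, the matrix $Z_{ij}=\langle x_i,y_j\rangle$ satisfies

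$$
p\|Z\|_F^2\le C_0\|\mathrm P_\Omega(Z)\|_F^2+C_0\lambda^2\Bigl(T_0+\sum_i\|x_i\|^2+\sum_j\|y_j-z_j\|^2\Bigr).\tag{10}
$$

Here the $z_j$ are padded with zeros.

**Proposition 2.4.** *There is a constant $C_0$ with the following property. Fix $\lambda,T_0\ge1$ and $(z_j)$, and let $\Omega$ be a sample of rate $p$. Outside an event of probability $e^{-\lambda T_0}$, the inequality $|\Omega|+pnm\le2e^\lambda T_0$ implies that $\Omega$ has property $\mathrm{RI}(\lambda,T_0)$ relative to $(z_j)$.*

The proof is in Appendix A.

## 3 Implementation details

**Stopping criterion.** We compute the decrease offered by each step, that is, the decrease of $\Psi$ or of (4), with error at most $\beta/50$. A step is accepted if the computed decrease is at least $\beta/20$. Every accepted step then lowers $\Psi$ by at least $\beta/40$. The algorithm stops at a *stationary* point, meaning that:

- **(S1)** no metric step lowers $\Psi$ by more than $\beta/10$;
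- **(S2)** the minimum of (4) is at least $\psi(M(Y,g,h))-\beta/10$.

**Metric step.** Condition (S1) controls both the leverage scores and the number of modified weights.

**Lemma 3.1.** *At a stationary point, $M=M(Y,g,h)$ satisfies*

$$
\ell_i\le3\alpha,\qquad\ell_j'\le3\beta,\qquad|\operatorname{supp}g|\le2\rho/\alpha,\qquad|\operatorname{supp}h|\le2\rho/\beta.
$$

*Proof.* Raising $g_i$ halves row $i$ of $M$. Lemma 2.1(b) and (S1) give $\alpha-\frac38\ell_i\ge-\beta/10$, so $\ell_i\le3\alpha$. If $g_i>0$, lowering it gives $\frac32\ell_i-\alpha\ge-\beta/10$, so $\ell_i\ge\alpha/2$. Summing bounds $|\operatorname{supp}g|$.

Suppose next that $h$ changes to $h'$, and write $D_{h'}=D_hE$. The map $E$ sends the range of $\Pi_h$ to that of $\Pi_{h'}$. The new matrix is therefore $ME(\mathrm{Id}-\Pi_{h'})$, and its value of $\psi$ is at most $\psi(ME)$. The same argument now applies to the columns. ∎

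**Matrix step.** Put $\Delta=\tau^{-1}D_g(Y'-Y)D_h$. Then (4) becomes

$$
\psi\bigl(M+\Delta(\mathrm{Id}-\Pi_h)\bigr)+\tfrac12\|\Delta(\mathrm{Id}-\Pi_h)\|_F^2+\tfrac12\|\Delta\Pi_h\|_F^2,
$$

which is convex by Lemma 2.1(a). The Lipschitz bound in that lemma shows that the minimizer has $\|\Delta\|_F\le2\sqrt n$. We thus minimize a convex function over a bounded box, to accuracy $c\beta$. The ellipsoid method does this in polynomial time [11].

**Computational cost.** Since $\Psi\ge0$, there are at most

$$
40\,n\beta^{-1}\log\bigl(1+\|\mathrm P_\Omega(A)\|_F/\tau\bigr)
$$

accepted steps. This also bounds the entries of $g$ and $h$. Each $\Delta$ is bounded and is needed only to inverse polynomial accuracy, so the iterates have polynomial bit length. The algorithm uses $Q$ only through the projectors $\Pi_h$, so a rational basis of its range is enough. For rational input, the running time is polynomial in $n$, $1/\beta$ and the input length.

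## 4 Convergence

### 4.1 Reconstruction on a submatrix

Let $(Y,g,h)$ be a stationary point, and let $\rho$ be the effective rank of $M=M(Y,g,h)$. We compare $Y$ with a matrix $B$ under the following assumptions, in which $C_1$ is a sufficiently large constant.

- **(A1)** $B\in\mathcal C$, and $BP_G=(B'+F_BQ^T)P_G$ for some set $G$ of columns, some matrix $F_B$, and some $B'$ of rank at most $k'$.
- **(A2)** Every row of $Q$ has squared norm at most $\beta/K$.
- **(A3)** $\Omega$ has property $\mathrm{RI}(\lambda,T_0)$ relative to $z_j=Q_j/\sqrt\beta$, and $p\ge C_1\lambda^2\alpha^2/\beta$.
- **(A4)** The number $\rho_0$ satisfies
$$
\rho_0\ge\max\Bigl\{K(k'+\beta|G^c|),\ \ \frac{\beta T_0}4,\ \ \frac{C_1|\Omega|\varepsilon^2}{p\tau^2}\Bigr\}.
$$

By (A1), the weighted error has the form

$$
\bar Z:=\tau^{-1}D_g(Y-B)D_hP_G=(M-\bar B+\bar FQ^TD_h)P_G,\qquad\operatorname{rank}\bar B\le k'.\tag{11}
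$$

It may have very large rows or columns, so (10) does not apply directly. We remove them by a second reweighting, which is used only in the analysis.

**Lemma 4.1.** *Assume* (A1)–(A4). *Put $\bar\rho=\max(\rho,\rho_0)$ and $t=\bar\rho/(K\alpha)$. There are sets $I$ and $J\subseteq G$ with $|I^c|\le2t$ and $|G\setminus J|\le2t$ such that*

$$
\|P_I\bar ZP_J\|_F^2\le\zeta\bar\rho.
$$

*Proof.* For $g'\in\mathbb N_0^n$ and $h'\in\mathbb N_0^m$, put $Z'=D_{g'}\bar ZD_{h'}$ and $Q'=D_{h'}P_GD_hQ$. Define

$$
\Phi(g',h')=\min\bigl\{\|N\|_*+\sqrt{\bar\rho}\,\|F\|_F:\ Z'=N+FQ'^T\bigr\}.
$$

Fix $g',h'$ that minimize

$$
\log(\Phi+\bar\rho)+(\|g'\|_1+\|h'\|_1)/t.\tag{12}
$$

A minimizer exists because the first term is bounded below. Let $I=\{i:g_i'=0\}$ and $J=\{j\in G:h_j'=0\}$. We bound the sizes of their complements and show that $\|Z'\|_F^2\le\zeta\bar\rho$.

*Step 1: the factors have small rows.* Take an optimal pair $N,F$. Factor it as $N=LR^T$ and $F=\gamma H$, with $\gamma\ge0$ and

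$$
\|L\|_F^2=\|R\|_F^2=\|N\|_*,\qquad\|H\|_F^2=\bar\rho\gamma^2=\sqrt{\bar\rho}\,\|F\|_F.
$$

For any factorization $Z'=LR^T+\gamma HQ'^T$, the quantity

$$
\tfrac12\bigl(\|L\|_F^2+\|R\|_F^2+\|H\|_F^2+\bar\rho\gamma^2\bigr)
$$

is an upper bound on $\Phi$, and ours attains it. Put $\omega_i=\|L_i\|^2+\|H_i\|^2$, so that $\sum_i\omega_i=\Phi$. Multiplying row $i$ of $Z'$ by $c$ gives a new value of $\Phi$ that is at most $\Phi+\frac12(c^2-1)\omega_i$. Changing $h_j'$ rescales column $j$ of $Z'$ and row $j$ of $Q'$ together, so the same bound holds with $\|R_j\|^2$ in place of $\omega_i$.

Taking $c=1/2$ and using minimality in (12), we get

$$
\omega_i\le\kappa^2,\qquad\|R_j\|^2\le\kappa^2,\qquad\text{where }\kappa^2:=3(\Phi+\bar\rho)/t.
$$

Taking $c=2$ gives $\omega_i\ge2(\Phi+\bar\rho)/(3t)$ whenever $g_i'>0$. Hence $|\operatorname{supp}g'|\le2t$, and similarly $|\operatorname{supp}h'|\le2t$. This proves the bounds on $I$ and $J$.

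*Step 2: an upper bound on $\Phi$.* Let $\mathcal J=G^c\cup\operatorname{supp}h\cup\operatorname{supp}h'$. Lemma 3.1 and (A4) give $|\mathcal J|\le3\bar\rho/\beta$. By (A2),

$$
\sum_{j\in\mathcal J}\|Q_j\|^2\le3\bar\rho/K.\tag{13}
$$

In particular, $\|Q'-Q\|_F^2\le3\bar\rho/K$. So at most $12\bar\rho/K$ singular values of $Q'$ are below $1/2$. Let $\Pi'$ project onto the left singular vectors belonging to the others. Then $Z'\Pi'=F'Q'^T$ for some $F'$ with $\|F'\|_F\le2\|Z'\|_F$.

By (5) and (11), the matrix $Z'(\mathrm{Id}-\Pi')$ is the sum of a matrix of nuclear norm at most $2\bar\rho$ and a matrix of rank at most

$$
2\rho+k'+12\bar\rho/K\le4\bar\rho.
$$

Its largest $\lfloor4\bar\rho\rfloor$ singular values sum to at most $2\sqrt{\bar\rho}\,\|Z'\|_F$, and the rest sum to at most $2\bar\rho$. Therefore $\Phi\le4\sqrt{\bar\rho}\,\|Z'\|_F+2\bar\rho$, and

$$
(\Phi+\bar\rho)^2\le25\bar\rho\,\bigl(\|Z'\|_F^2+\bar\rho\bigr).\tag{14}
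$$

*Step 3: restricted isometry.* Set

$$
x_i=\Bigl(\frac{\gamma\sqrt\beta}{\kappa^2}H_i,\ \frac{L_i}\kappa\Bigr),\qquad y_j=\Bigl(\frac{Q_j'}{\sqrt\beta},\ \frac{R_j}\kappa\Bigr).
$$

Then $\langle x_i,y_j\rangle=Z'_{ij}/\kappa^2$. Since $\gamma^2\beta\le\Phi\beta/\bar\rho\le\kappa^2$, we have $\|x_i\|^2\le\omega_i/\kappa^2\le1$. Also $\|y_j\|^2\le2$, and

$$
T_0+\sum_i\|x_i\|^2+\sum_j\|y_j-z_j\|^2\le\frac{4\bar\rho}\beta+t+\frac{3\bar\rho}{K\beta}\le\frac{5\bar\rho}\beta.
$$

The entries of $Z'$ on $\Omega$ are at most $2\varepsilon/\tau$ in absolute value. Applying (10), and then (14), (A3) and (A4), we obtain

$$
\|Z'\|_F^2\le\frac{4C_0|\Omega|\varepsilon^2}{p\tau^2}+\frac{5C_0\lambda^2\bar\rho}{p\beta}\kappa^4
\le\frac{4C_0}{C_1}\bar\rho+\frac{1125\,C_0K^2}{C_1}\bigl(\|Z'\|_F^2+\bar\rho\bigr).
$$

For large $C_1$ this gives $\|Z'\|_F^2\le\zeta\bar\rho$. ∎

**Proposition 4.2.** *Under* (A1)–(A4), *every stationary point has $\rho\le\rho_0$. Moreover, there are sets $I,J$ with*

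$$
|I^c|\le3\rho_0/\alpha,\qquad|J^c|\le3\rho_0/\beta,\qquad\|(Y-B)_{I,J}\|_F\le\tau\sqrt{\rho_0}.
$$

*Proof.* Suppose that $\rho>\rho_0$. Take $I,J$ from Lemma 4.1 and put $Z_0=P_I\bar ZP_J$, so that $\|Z_0\|_F^2\le\zeta\rho$. Let $Y'$ equal $B$ on $I\times J$ and $Y$ elsewhere. Then $Y'\in\mathcal C$ and

$$
M(Y',g,h)=M-Z_0(\mathrm{Id}-\Pi_h).
$$

We show that $Y'$ violates (S2).

Let $\tilde\Pi$ project onto the span of the columns of $P_JD_hQ$ and $P_J\bar B^T$. Then $P'=P_J-\tilde\Pi$ is a projector. It satisfies $P'\Pi_h=0$, and (11) gives $Z_0P'=P_IMP'$. Hence

$$
Z_0(\mathrm{Id}-\Pi_h)=P_IMP'+Z_0\tilde\Pi(\mathrm{Id}-\Pi_h).\tag{15}
$$

If a projector $\Pi$ has rank at most $w+a$ and its range contains the columns of a matrix $\hat Q\in\mathbb R^{m\times w}$, then

$$
\|\Pi-QQ^T\|_F^2=\operatorname{tr}\Pi-w+2\|(\mathrm{Id}-\Pi)Q\|_F^2\le a+2\|\hat Q-Q\|_F^2.
$$

Apply this to $\tilde\Pi$ with $\hat Q=P_JD_hQ$, and to $\Pi_h$ with $\hat Q=D_hQ$. By (13),

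$$
\|\tilde\Pi(\mathrm{Id}-\Pi_h)\|_F^2\le\|\tilde\Pi-\Pi_h\|_F^2\le2k'+24\rho/K\le26\rho/K\le\zeta\rho.\tag{16}
$$

The last term of (15) therefore has nuclear norm at most $\zeta\rho$.

We now check the hypotheses of Lemma 2.2 for $P_I$ and $P'$. First, $\|P_IMP'\|_F^2\le\|Z_0\|_F^2\le\zeta\rho$. Second, Lemma 3.1 gives

$$
\|(\mathrm{Id}-P_I)U\Lambda^{1/2}\|_F^2\le3\alpha\cdot2t\le\zeta\rho.
$$

Third, $\mathrm{Id}-P'=P_{J^c}+\tilde\Pi$ and $V=(\mathrm{Id}-\Pi_h)V$. Lemma 3.1 and (16) give

$$
\|(\mathrm{Id}-P')V\Lambda^{1/2}\|_F^2\le3\beta(|G^c|+2t)+26\rho/K\le35\rho/K\le\zeta\rho.
$$

By Lemmas 2.1(a) and 2.2, the value of (4) at $Y'$ is at most

$$
\psi(M)-\tfrac34\rho+\zeta\rho+\tfrac12\zeta\rho\le\psi(M)-\rho/2.
$$

Since $\rho/2>\beta/8$, this contradicts (S2). Thus $\rho\le\rho_0$.

Now apply Lemma 4.1 with $\bar\rho=\rho_0$, and remove $\operatorname{supp}g$ from $I$ and $\operatorname{supp}h$ from $J$. Lemma 3.1 gives the stated sizes. On the remaining block we have $\bar Z=(Y-B)/\tau$, which gives the error bound. ∎

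With no known subspace, the proposition yields our first recovery theorem.

**Theorem 4.3.** *Let $k\ge1$ and $0<\delta\le1/2$, and let $\Omega\subseteq[n]\times[n]$ be a sample of rate*

$$
p\ge C\,\frac{k}{\delta n}\log^2\frac{2k}\delta.
$$

*With probability at least $1-2e^{-\delta n}$, the following holds simultaneously for all matrices $A$ and all $\varepsilon>0$. Algorithm 1, with parameters depending only on $n,k,\delta,\varepsilon$, returns a matrix $Y$ such that every $B$ of rank at most $k$ with $\max_{(i,j)\in\Omega}|A_{ij}-B_{ij}|\le\varepsilon$ satisfies*

$$
\frac1n\|(Y-B)_{I,J}\|_F\le C\varepsilon
$$

*for some sets $I,J$ of size at least $(1-\delta)n$.*

*Proof.* Take $w=0$, $G=[n]$, $k'=k$, and

$$
\rho_0=Kk,\qquad\alpha=\beta=\frac{3\rho_0}{\delta n},\qquad T_0=\delta n,\qquad\lambda=\log\frac{2pn}\delta.
$$

Since $p\le1$, the hypothesis forces $T_0\ge1$. We have $|\Omega|\le2pn^2$ except with probability $e^{-pn^2/3}\le e^{-\delta n}$. Proposition 2.4 then gives $\mathrm{RI}(\lambda,T_0)$ with the stated probability, on an event that does not involve $A$ or $B$.

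The condition $p\ge C_1\lambda^2\alpha$ reads $x/\log^2x\ge6C_1Kk/\delta^2$, where $x=2pn/\delta$. It follows from the hypothesis when $C$ is large. Finally, (A4) holds if $\tau$ lies between $\sqrt{2C_1}\,n\varepsilon/\sqrt{\rho_0}$ and twice that value. Apply Proposition 4.2. ∎

The sets $I,J$ may depend on $B$, and the algorithm does not report them. For exact data, $\varepsilon$ can be taken arbitrarily small with the same sample, at a cost polynomial in $\log(1/\varepsilon)$.

### 4.2 Reconstruction of the whole matrix

From now on, $A$ is a nonzero $n\times n$ integer matrix of rank $k$ with entries in $[-2^b,2^b]$. Let $q(A)$ be the least rate at which a random set of rows has rank $k$ with probability at least $1-n^{-2}$, and a random set of columns does too. This is the only consequence of identifiability that we use.

**Lemma 4.4.** *We have $1/(2n)\le q(A)\le2p_*(A)$. If $q\ge q(A)$, then every set $J$ of columns satisfies*

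$$
k-\operatorname{rank}A_{[n],J}\le2q|J^c|.\tag{17}
$$

*Proof.* Suppose that the columns sampled in row $i$ have rank less than $k$. Then some nonzero vector of the row space vanishes on them. Adding it to row $i$ gives a second completion of rank at most $k$.

Let $\pi$ be the probability that a set of columns of rate $p_*(A)$ has rank $k$. The rows are sampled independently, so $\pi^n\ge1/2$ and hence $1-\pi\le1/n$. The union of two independent such sets fails with probability at most $n^{-2}$. The same holds for rows, so $q(A)\le2p_*(A)$.

A set of columns of rank $k$ contains at least $k-\operatorname{rank}A_{[n],J}$ elements of $J^c$. Taking expectations gives (17). The case $J=\emptyset$ gives the lower bound on $q(A)$. ∎

Fix a rational $q\ge q(A)$, and set

$$
\beta=72Kq,\qquad\alpha=24K\beta.
$$

The following algorithm improves a guess $X$ without knowing where it is wrong.

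**Algorithm 2: one round of repair.** The input is an integer matrix $X$ with entries in $[-2^b,2^b]$, and the entries of $A$ on a fresh sample $\Omega'$.

1. Draw a set $S$ of rows at rate $q$. Put $r(J)=\operatorname{rank}X_{S,J}$.
2. Find a set $J_0$ of columns that minimizes $r(J)-18q|J|$.
3. Let the columns of $W\in\mathbb Z^{J_0\times w}$ be a maximal independent family of rows of $X_{S,J_0}$. Start with $u=0$. While the projector onto the range of $D_uW$ has a diagonal entry $(j,j)$ above $72q$, raise $u_j$ by one. Let $Q$ be an orthonormal basis of the final range.
4. Run Algorithm 1 on the sampled entries of $A_{[n],J_0}D_u$, with this $Q$, with $\varepsilon=0$, and with $\tau=2^{-\|u\|_\infty}/(4Kn)$.
5. Round $YD_u^{-1}$ to the nearest integers in $[-2^b,2^b]$, and fill the columns outside $J_0$ with zeros. Return the result $X_+$.

**Lemma 4.5.** *Algorithm 2 runs in polynomial time.*

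*Proof.* Step 2 minimizes a submodular function, which takes polynomial time [11]. By Section 3, it remains to bound $\|u\|_1$.

Each increment in Step 3 multiplies $\det(W^TD_u^2W)$ by at most $1-\frac34\cdot72q\le e^{-54q}$. For a lower bound, choose a basis $T$ among the rows of $W$ greedily, in order of increasing $u_j$. For each $s\ge1$, minimality of $J_0$ gives

$$
|\{j\in T:u_j\ge s\}|=r(J_0)-r(\{j\in J_0:u_j<s\})\le18q\,|\{j:u_j\ge s\}|.
$$

Summing over $s$ yields $\sum_{j\in T}u_j\le18q\|u\|_1$. The minor of $W$ indexed by $T$ is a nonzero integer. By Cauchy–Binet,

$$
4^{-18q\|u\|_1}\le\det(W^TD_u^2W)\le e^{-54q\|u\|_1}\det(W^TW).
$$

Hence $\|u\|_1\le q^{-1}n\log(4^bn)$ at all times, and $q^{-1}\le2n$. ∎

We measure the quality of a guess by

$$
d(X,A)=\min\{q|I^c|+\beta|J^c|:\ X_{I,J}=A_{I,J}\}.
$$

A round repairs many rows and may spoil some columns. Transposing after each round turns this imbalance into a contraction.

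**Proposition 4.6.** *Fix $X$, and let $\Omega'$ have rate $p'\ge4C_1(\alpha^2/\beta)\log^2n$. There is an event $\mathcal G$ of probability at least $1-2n^{-2}$ such that*

$$
\mathbb E\bigl[\mathbf 1_{\mathcal G}\,d(X_+^T,A^T)\bigr]\le\tfrac14\,d(X,A).
$$

*Proof.* Let $I,J$ attain $d(X,A)$. Put $s=|S\setminus I|$ and $y=s+\beta|J^c|$, so that $\mathbb Ey=d(X,A)$.

Let $\mathcal G$ be the event that the rows of $A$ in $S$ have rank $k$, and that $\Omega'$, restricted to the columns $J_0$, has property $\mathrm{RI}(2\log n,1)$ relative to $(Q_j/\sqrt\beta)$. Both $J_0$ and $Q$ are independent of $\Omega'$. The size condition in Proposition 2.4 is automatic for these parameters. Thus $\mathcal G$ has the stated probability. It suffices to show that $d(X_+^T,A^T)\le y/4$ on $\mathcal G$.

*Columns lost in Step 2.* Minimality of $J_0$ and submodularity give

$$
18q|J\setminus J_0|\le r(J\cup J_0)-r(J_0)\le r(J)-r(J\cap J_0).
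$$

The right side is the dimension of the space of vectors in the row space of $X_{S,J}$ that vanish on $J\cap J_0$. All but at most $s$ rows of $X_{S,J}$ are rows of $A_{[n],J}$. By (17), this dimension is at most

$$
s+k-\operatorname{rank}A_{[n],J\cap J_0}\le s+2q|J^c|+2q|J\setminus J_0|.
$$

Consequently,

$$
q|J_0^c|\le q|J^c|+\frac{s+2q|J^c|}{16}\le\frac y{16}.\tag{18}
$$

*Rows and columns lost in Step 4.* Take $B=A_{[n],J_0}D_u$ and $G=J\cap J_0$. Every row of $B$ is a combination of the rows indexed by $S$. Those indexed by $S\cap I$ agree on $G$ with vectors in the range of $Q$. So (A1) holds with $k'=s$.

Step 3 ensures (A2), and (A3) holds on $\mathcal G$. Assumption (A4) holds with $\rho_0=\max(Ky,\beta/4)$. Since $p'\le1$ forces $\beta\le1$, we have $\rho_0\le2Kn$.

On the block supplied by Proposition 4.2, each entry of $YD_u^{-1}$ has error at most $2^{\|u\|_\infty}\tau\sqrt{\rho_0}<1/2$. Rounding is therefore exact there. The block omits at most $3Ky/\alpha$ rows and at most $3Ky/\beta$ columns of $J_0$. This is immediate if $\rho_0=Ky$. If $\rho_0=\beta/4$, both bounds of Proposition 4.2 are below one, so nothing is omitted.

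Together with (18), this gives

$$
d(X_+^T,A^T)\le\beta\,\frac{3Ky}\alpha+q\,\frac{3Ky}\beta+\frac y{16}=\frac y8+\frac y{24}+\frac y{16}\le\frac y4.\qquad∎
$$

**Theorem 4.7.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $A$ be any nonzero $n\times n$ integer matrix with entries in $[-2^b,2^b]$, and let $\Omega$ be a sample of rate*

$$
p\ge C\,q(A)\log^3n.
$$

*In particular, $p\ge2C\,p_*(A)\log^3n$ suffices. Given only $n$, $b$, $p$ and the sampled entries, the algorithm runs in time polynomial in $n$ and $b$, and returns $A$ with probability at least $1-1/n$.*

*Proof.* Choose a power of two $q$ between $p/(C\log^3n)$ and twice that value. Then $q\ge q(A)$. Let $R=2\lceil\log_2n\rceil$ and $p'=p/R$. For large $C$, this rate satisfies the hypothesis of Proposition 4.6. Also, $q(A)\ge1/(2n)$ and $p\le1$ force $n\ge32$.

The union of $R$ independent samples of rate $p'$ has rate at most $p$. We can therefore produce $R$ such samples by thinning $\Omega$ and randomly assigning the remaining entries to them.

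Start with $X=0$, for which $d(X,A)\le qn$. Run Algorithm 2 once with each sample, transposing both the guess and the target after each round. The number of rounds is even, so the final target is $A$.

Let $\mathcal G_{\rm all}$ be the intersection of the $R$ events of Proposition 4.6. Conditioning on the earlier rounds shows that the final guess satisfies

$$
\mathbb E\bigl[\mathbf 1_{\mathcal G_{\rm all}}\,d(X,A)\bigr]\le4^{-R}qn.
$$

If $X\ne A$, then $d(X,A)\ge q$. By Markov's inequality, the probability of failure is at most $4^{-R}n+2Rn^{-2}\le1/n$. Lemma 4.5 bounds the running time. ∎

The proof also covers rational entries whose numerators and denominators are bounded by $2^b$. One clears denominators in $W$, divides $\tau$ by $4^b$, and rounds by continued fractions in Step 5.

## 5 Examples

### 5.1 Influence of coherence

Suppose that every nonzero vector in the row space or column space of $A$ has at least $\delta n$ nonzero entries. Until the rank reaches $k$, each uniformly drawn row increases it with probability at least $\delta$, and the same is true of columns. Using a Poisson number of draws and a Chernoff bound, we get $q(A)\le C(k+\log n)/(\delta n)$. Theorem 4.7 then recovers $A$ from

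$$
O\bigl(\delta^{-1}n(k+\log n)\log^3n\bigr)\tag{19}
$$

entries. The hypothesis concerns only the positions of zeros. For $k\le n/2$ it holds with $\delta=1/2$ for every matrix in general position, meaning that any $k$ rows and any $k$ columns are independent.

For instance, take a truncated power series kernel

$$
A_{ij}=\sum_{l=0}^{k-1}c_l\,x_i^ly_j^l,
$$

with nonzero rational coefficients and with distinct rational nodes on each side. It is in general position, however fast the coefficients decay. If $x_i=2^i$ and $k\ge2$, the column space contains a vector with at least $3/4$ of its squared norm in one coordinate. So $\mu\ge3n/(4k)$, and the same concentration occurs in every large submatrix. Bounds based on coherence are vacuous here, while (19) applies.

Incoherence may also be hidden by unknown weights. If some $D_1AD_2$ has coherence $\mu$, the matrix Chernoff bound [21] shows that a set of rows or columns of rate $q$ is rank deficient with probability at most $ke^{-qn/(\mu k)}$. Hence $q(A)\le3\mu k\log n/n$, and $O(\mu nk\log^4n)$ entries suffice. When $A$ itself is incoherent, the bounds of [13, 26] are better by logarithmic factors.

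### 5.2 Influence of oversampling

The oversampling factor of [22] is $|\Omega|/(k(2n-k))$. For fixed $\delta$, Theorem 4.3 needs a factor $O(\log^22k)$, whatever the size, the accuracy and the matrix. A factor of order $\log k$ is necessary for such a statement.

To see this, let $k$ be large, let $n$ be a much larger multiple of $k$, and take $pn=\frac12k\log k$. Split the columns into $k$ equal groups. A row has no sample in a given group with probability at least $k^{-2/3}$. Put $B_{ij}=1$ if row $i$ has no sample in the group of $j$, and $B_{ij}=0$ otherwise. Then $\operatorname{rank}B\le k$ and $\mathrm P_\Omega(B)=0$.

A zero submatrix of $B$ with $n/2$ rows and $n/2$ columns requires $n/2$ rows that each have samples in the same $k/2$ groups. This has probability at most $2^{n+k}\exp(-nk^{1/3}/4)$. With high probability, then, no output can approximate both $0$ and $B$ in the sense of Theorem 4.3 for $\delta=1/4$ and small $\varepsilon$.

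## 6 Conclusions

Under uniform sampling, the rate needed to compute a rational low-rank matrix exceeds the rate needed to identify it by at most a factor $O(\log^3n)$. This holds for each matrix individually. Incoherence, good conditioning and knowledge of the rank all become unnecessary once the metric is optimized along with the matrix.

We do not know whether the factor $\log^3n$ can be replaced by a constant. Stability under noise is proved only on most rows and columns, since identifiability alone does not bound the amplification of noise on the rest. Finally, our algorithms were designed for the proof and have not been tested numerically. It remains open whether metric steps can give the conjugate gradient method of [22] a similar guarantee at its low cost per iteration.

## Appendix A. Proof of Proposition 2.4

We compare the number of large entries of $Z$ with the number of large sampled entries, one magnitude at a time. Uniformity comes from replacing the factors by a noisy sketch of small relative entropy.

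### A.1 One magnitude

Let $\theta=2^{-l}$ with $l\in\mathbb N_0$, and let $r=\lceil C\lambda\theta^{-2}\rceil$ for a large constant $C\ge2$. Let $\Gamma\in\mathbb R^{r\times d}$ and $\xi_i,\xi_j'\in\mathbb R^r$ have independent standard Gaussian entries. Define two laws for vectors $a_1,\dots,a_n,b_1,\dots,b_m\in\mathbb R^r$:

$$
\begin{aligned}
\nu_0&:\quad a_i=\xi_i,&b_j&=\Gamma z_j+\xi_j',\\
\nu&:\quad a_i=\Gamma x_i+\xi_i,&b_j&=\Gamma y_j+\xi_j'.
\end{aligned}
$$

The law $\nu_0$ does not depend on $d$, $(x_i)$ or $(y_j)$. Put $T=\sum_i\|x_i\|^2+\sum_j\|y_j-z_j\|^2$. Given $\Gamma$, both laws are Gaussian with identity covariance. Joint convexity of relative entropy gives

$$
\mathrm{KL}(\nu\,\|\,\nu_0)\le\tfrac12\,\mathbb E\Bigl[\sum_i\|\Gamma x_i\|^2+\sum_j\|\Gamma(y_j-z_j)\|^2\Bigr]=\frac{rT}2.\tag{20}
$$

Define

$$
\mathcal E=\{(i,j):|\langle a_i,b_j\rangle|>\tfrac34r\theta\},\qquad f=\tfrac p2|\mathcal E|-|\mathcal E\cap\Omega|.
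$$

For fixed $(a_i),(b_j)$ we have $\mathbb E_\Omega e^f\le1$, because $1-p+p/e\le e^{-p/2}$. By Fubini's theorem and Markov's inequality,

$$
\log\mathbb E_{\nu_0}e^f\le rT_0\tag{21}
$$

except with probability $e^{-rT_0}$. These probabilities sum over all $l$ to at most $e^{-\lambda T_0}$. Fix a sample $\Omega$ for which (21) holds for every $l$. The rest of the argument applies to all $(x_i),(y_j)$.

The entropy inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f$, with (20) and (21), yields

$$
\tfrac p2\,\mathbb E_\nu|\mathcal E|\le\mathbb E_\nu|\mathcal E\cap\Omega|+r(T+T_0).\tag{22}
$$

Under $\nu$, the product $\langle a_i,b_j\rangle$ is a sum of $r$ independent terms. Each is a product of two centered Gaussian variables with variances at most $3$ and covariance $Z_{ij}$. Bernstein's inequality for subexponential variables [23, Section 2.8] gives

$$
\nu\bigl(|r^{-1}\langle a_i,b_j\rangle-Z_{ij}|\ge\theta/4\bigr)\le2e^{-cr\theta^2}\le e^{-\lambda}\le\tfrac12.
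$$

So a position with $|Z_{ij}|\ge\theta$ lies in $\mathcal E$ with probability at least $1/2$. A position with $|Z_{ij}|\le\theta/2$ lies in $\mathcal E$ with probability at most $e^{-\lambda}$. Hence (22) implies

$$
\tfrac p4\,\#\{(i,j):|Z_{ij}|\ge\theta\}\le\#\{(i,j)\in\Omega:|Z_{ij}|>\theta/2\}+e^{-\lambda}|\Omega|+r(T+T_0).\tag{23}
$$

### A.2 Summing over the magnitudes

Let $l_0=\lceil\lambda\rceil$. Every real $v$ with $|v|\le2$ satisfies

$$
v^2\le4\sum_{l=0}^{l_0}4^{-l}\mathbf 1\{|v|\ge2^{-l}\}+e^{-\lambda},\qquad\sum_{l\ge0}4^{-l}\mathbf 1\{|v|>2^{-l-1}\}\le\tfrac{16}3v^2.
$$

Multiply (23) by $\theta^2=4^{-l}$ and sum over $0\le l\le l_0$. There are at most $3\lambda$ terms, and $r\theta^2\le2C\lambda$ in each. Since $|Z_{ij}|\le2$, we obtain, with a new constant $C$,

$$
p\|Z\|_F^2\le C\|\mathrm P_\Omega(Z)\|_F^2+C\lambda^2(T+T_0)+Ce^{-\lambda}(|\Omega|+pnm).
$$

If $|\Omega|+pnm\le2e^\lambda T_0$, the last term is at most $2CT_0$, and (10) follows. ∎
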